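\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The exponent $8/3$ in the Stefan problem]{The exponent $8/3$ in boundary flux control of the one-dimensional multiphase Stefan problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Multiphase Stefan problem, boundary flux control, energy estimate, higher integrability, collision of free boundaries, Minkowski dimension}
\subjclass[2020]{35R35, 35B65, 35K65, 49J20, 80A22}

\begin{abstract}
Abdulla and Cosgrove based the optimal control of one-dimensional multiphase Stefan problems, with the boundary flux in a ball of $W_2^1$, on an $L_2$ estimate for the time derivative of the temperature $v$. We determine how far the exponent $2$ can be raised for the equation $\partial_t\beta(v)=v_{xx}$, with no sources and with a constant heat capacity in each phase. We construct an arbitrarily small $C^1$ control for which $v_t\notin L_{8/3}$, although the initial temperature is constant and the flux at the other end is smooth. Conversely, $v_t$ is in weak $L_{8/3}$ for all $W_2^1$ fluxes if the initial temperature is in $W_\infty^2$ and equals a transition temperature at finitely many points. More generally, if the fluxes are in $W_2^k$ and the initial transition set has finite $d$-dimensional upper Minkowski content, $d<1$, then the exact exponent is $3-\max\{d,1/(k+2)\}$. If this set is only known to have measure zero, the exponent $2$ cannot be raised, even for $C^\infty$ data.
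\end{abstract}

\maketitle

\section{Introduction}

\subsection{Optimal Control Problem}
Fix numbers $v^1<\dots<v^m$, $m\ge1$, and put $v^0=-\infty$, $v^{m+1}=+\infty$. Let $\beta$ be a maximal monotone graph which is affine with slope $c_i>0$ on each interval $(v^{i-1},v^i)$ and has a vertical segment of length $\nu_j>0$ over each $v^j$. We write $\bar b=\min c_i$ and $\bar B=\max c_i$. Denote by $v=v(x,t;g)$ the solution in $D=(0,\ell)\times(0,T)$ of the problem
\begin{align}
\frac{\partial\beta(v)}{\partial t}-v_{xx}\ni0,&\qquad (x,t)\in D,\label{pde}\\
v(x,0)=\Phi(x),&\qquad 0<x<\ell,\label{ic}\\
v_x(0,t)=g(t),\quad v_x(\ell,t)=p(t),&\qquad 0<t<T.\label{bc}
\end{align}
Problem $\mathcal S$ is to minimize
\[
\mathscr J(g)=\|v(\cdot,T;g)-\omega\|^2_{L_2(0,\ell)}\quad\text{over}\quad \mathscr G_R=\{g:\ \|g\|_{W_2^1(0,T)}\le R\}.
\]
Here $v$ is the temperature of a rod, the $v^j$ are transition temperatures, the $\nu_j$ are latent heats and the $c_i$ are heat capacities. A positive control $g$ cools the left end, and a positive $p$ heats the right end.

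Abdulla and Cosgrove \cite{AC}, extending the work of Abdulla and Poggi \cite{AP}, studied Problem $\mathcal S$ for a class of equations that includes \eqref{pde}. They assume that the initial transition set
\[
Z=\big\{x\in[0,\ell]:\ \Phi(x)\in\{v^1,\dots,v^m\}\big\}
\]
has measure zero. Their central tool is a $W_2^{1,1}$ energy estimate for a finite difference scheme, and the discrete states converge weakly in this space.

Our aim is to find the largest $q$ for which the states lie in $W_q^{1,1}(D)$. Under our assumptions $v_x$ is bounded, so the question concerns $v_t$. For the heat equation with compatible data every finite $q$ is admissible. With latent heat the answer depends on the control set, and for $\mathscr G_R$ the threshold is $8/3$.

The following heuristic explains this number. Let a melting front with a flux of order one cross a pack of alternating solid and liquid layers of width $a$. Whenever a solid layer disappears, the heat crosses the next liquid layer in a time of order $a^2$. This contributes $a^{3-q}$ to $\iint|v_t|^q$. A control in $\mathscr G_R$ can change sign $n$ times with each pulse carrying heat of order $n^{-2}$. It can therefore leave $n$ layers of width $n^{-3}$ near the boundary. Their total contribution $n\cdot n^{-3(3-q)}$ is unbounded when $q>8/3$. We turn this into an example that covers the endpoint $q=8/3$, and we prove that no control produces a smaller exponent.

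Weak solutions of the Stefan problem were introduced in \cite{Ol,Ka}; see \cite{LSU,Me} for the $L_2$ theory and \cite{CE} for the continuity of the temperature. Energy estimates for distributional solutions are proved in \cite{KoM}, and $v_t\in L_{2,\mathrm{loc}}$ is also the class used in the recent paper \cite{PV}. In one dimension the solution is classical near an isolated interface \cite{Fr,CP,Me}. This gives no bound that is uniform in the number of interfaces, and a control in $\mathscr G_R$ can create infinitely many of them.

The linear theory does not help either. For $v_t=a(x,t)v_{xx}+f$ with measurable $a\in[\kappa,\kappa^{-1}]$, Krylov \cite{Kr16} proved $L_q$ estimates for $q$ near $2$. Dong and Li \cite{DL} showed that the admissible interval has length of order $\kappa$. It thus shrinks to a point along smooth approximations of $\beta$. We know of no earlier result which relates the integrability of $v_t$ to the smoothness of the flux or to the dimension of $Z$.

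Several ideas below come from other work. The quantity $v-xv_x$ in Lemma~\ref{entropy} is that of the parabolic Aleksandrov principle of Krylov \cite{Kr76} and Tso \cite{Ts}; we use it as a weight in Kato's inequality. Lemmas~\ref{basic}--\ref{global} are classical in substance, the last two being arguments of Sturm type \cite{Fr,Ma,Me}, and we prove them in the form we need. The principle that a phase cannot advance further than its sensible heat allows is developed in all dimensions in \cite{PV}. Estimating a singular set through its spatial projection is familiar from \cite{FRS}, and the link between gap lengths and dimension goes back to \cite{BT}. The layers record the control much as a Preisach operator records the extrema of its input \cite{Vi}. Fronts in media with oscillating latent heat have been studied in homogenization \cite{KM}.

\subsection{Notation of Function Spaces}
We write $|A|$ for the Lebesgue measure of $A$, and $r_+=\max\{r,0\}$.

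$W_q^k(I)$ is the space of functions on an interval $I$ whose weak derivatives of order at most $k$ are in $L_q(I)$.

$W_q^{1,1}(D)$ is the space of functions $v$ with $v,v_x,v_t\in L_q(D)$.

$L_{q,\infty}(D)$, or weak $L_q$, is the space of measurable $z$ with $\sup_{\lambda>0}\lambda^q|\{|z|>\lambda\}|<\infty$. It is contained in $L_{q'}(D)$ for every $q'<q$.

\subsection{Weak Solution of the Multiphase Free Boundary Problem}
If $|Z|=0$, the initial enthalpy $\beta(\Phi)$ is defined almost everywhere.

\begin{definition}
A function $v\in W_2^{1,1}(D)\cap L_\infty(D)$ is a \emph{weak solution} of \eqref{pde}--\eqref{bc} if there is a measurable function $u\in\beta(v)$, the \emph{enthalpy}, such that
\[
\iint_D(v_x\psi_x-u\psi_t)\,dx\,dt=\int_0^\ell\beta(\Phi)\psi(x,0)\,dx+\int_0^T\big(p\,\psi(\ell,t)-g\,\psi(0,t)\big)\,dt
\]
for every $\psi\in W_2^{1,1}(D)$ that vanishes at $t=T$.
\end{definition}

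This is the usual notion, also adopted in \cite{AC2}. In \cite{AC} the identity is required for every selection $u$. A solution in that sense is a solution in ours, and ours is unique by Lemma~\ref{basic}.

\section{Main Results}

Throughout, $\beta$ is piecewise affine as in Section~1.1, $k\ge1$ is an integer, and
\begin{equation}\label{data}
\Phi\in W_\infty^2(0,\ell),\qquad |Z|=0,\qquad g,p\in W_2^k(0,T).
\end{equation}
Put
\[
\mu(r)=\big|\{x\in(0,\ell):\ \dist(x,Z)<r\}\big|,
\]
with $\mu=0$ if $Z$ is empty. The condition $|Z|=0$ means that $\mu(r)\to0$ as $r\to0$.

\begin{theorem}\label{upper}
Under \eqref{data}, the weak solution of \eqref{pde}--\eqref{bc} satisfies
\begin{equation}\label{tail}
\iint_{\{|v_t|>\lambda\}}v_t^2\,dx\,dt\le C\Big(\mu(1/\lambda)+\lambda^{-\frac{k+1}{k+2}}\Big),\qquad\lambda\ge1,
\end{equation}
where $C$ depends only on $\beta,\ell,T,k$ and an upper bound for the norms in \eqref{data}. In particular, if $0\le d\le 1$ and $\mu(r)=O(r^{1-d})$ as $r\to0$, then
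\[
v_t\in L_{q_*,\infty}(D),\qquad q_*=3-\max\Big\{d,\frac1{k+2}\Big\}.
\]
\end{theorem}

The next two theorems show that $q_*$ is best possible for all $k$ and $d$. For $d<1$ they also show that $L_{q_*,\infty}$ cannot be replaced by $L_{q_*}$. Both hold for every $\beta$, $\ell$ and $T$ as above.

\begin{theorem}\label{flux}
Let $p\in C^\infty[0,T]$ vanish on $[0,T/2]$ and be positive on $(T/2,T]$. For every $k\ge1$ and $\ep>0$ there are a constant $\Phi>v^m$ and a control $g\in C^k[0,T]$, with $\|g\|_{C^k}\le\ep$ and $g=0$ on $[T/2,T]$, such that
\[
\int_{T/2}^T\int_0^\ell|v_t|^{3-\frac1{k+2}}\,dx\,dt=\infty .
\]
\end{theorem}

\begin{theorem}\label{initial}
Let $g=0$, and let $p\in C^\infty[0,T]$ be positive on $(0,T]$.
\begin{enumerate}[(a)]
\item For every $d\in(0,1)$ there is $\Phi\in C^\infty[0,\ell]$ with $\mu(r)=O(r^{1-d})$ such that $v_t\notin L_{3-d}(D)$.
\item There is $\Phi\in C^\infty[0,\ell]$ with $Z$ countable such that $v_t\notin L_q(D)$ for every $q>2$.
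\end{enumerate}
\end{theorem}

Part (b) shows that the space $W_2^{1,1}$ in \cite{AC} cannot be replaced by any $W_q^{1,1}$, $q>2$, under the hypotheses of that paper. For a constant initial temperature the threshold is set by the control set.

\begin{corollary}\label{control}
For every $R>0$ there are a constant $\Phi$, a smooth $p$ and a Lipschitz target $\omega$ for which Problem $\mathcal S$ has the following properties.
\begin{enumerate}[(a)]
\item The states $v(\cdot,\cdot;g)$, $g\in\mathscr G_R$, form a bounded subset of $W_q^{1,1}(D)$ for every $1\le q<8/3$.
\item There is an optimal control $g_*$ whose state is not in $W_{8/3}^{1,1}(D)$.
\end{enumerate}
\end{corollary}

Consequently no sequence of approximate states that converges weakly to the state of $g_*$, such as the interpolated finite difference solutions of \cite{AC}, can obey a uniform energy estimate with exponent $8/3$. We do not claim Theorem~\ref{upper} for the more general equations of \cite{AC}, or for the discrete states.

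\section{Preliminary Results}

\begin{lemma}\label{entropy}
Let $b$ be smooth with $b'\ge\bar b$, and let $v\in C^\infty(\overline D)$ solve $b(v)_t=v_{xx}$ with \eqref{ic}, \eqref{bc}. For $x_0,\kappa\in\mathbb R$ put $\Theta=v-\kappa-(x-x_0)v_x$. Let $\Psi\in C^1(\mathbb R)$ be bounded, nonnegative and nonincreasing. Then for $0\le t\le T$
\begin{multline}\label{weighted}
\int_0^\ell(v_{xx})_+\Psi(\Theta)\,dx\,\Big|_{t}+\bar b\int_0^t\!\!\int_0^\ell(v_t)_+^2\,|\Psi'(\Theta)|\,dx\,dt'\\
\le\sup\Psi\cdot\big(\|\Phi''\|_{L_1}+\|g'\|_{L_1}+\|p'\|_{L_1}\big).
\end{multline}
\end{lemma}

\begin{proof}
We have $\Theta_x=-(x-x_0)v_{xx}$ and $\Theta_t=v_t-(x-x_0)v_{xt}$. The functions $v_t$ and $v_{xx}$ are positive on the same set $P_t\subset(0,\ell)$. For almost every $t$,
\[
\frac d{dt}\int_0^\ell(v_{xx})_+\Psi(\Theta)\,dx=\int_{P_t}\Big[v_{xxt}\Psi(\Theta)+v_{xx}\Psi'(\Theta)\big(v_t-(x-x_0)v_{xt}\big)\Big]dx .
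\]
Integrate the first term by parts on each component of $P_t$. The resulting integral cancels the term containing $x-x_0$. An endpoint inside $(0,\ell)$ gives a nonpositive boundary term, because $v_t$ vanishes there and is positive in the component. At $x=0$ and $x=\ell$ we have $v_{xt}=g'$ and $v_{xt}=p'$. Hence
\[
\frac d{dt}\int_0^\ell(v_{xx})_+\Psi(\Theta)\,dx\le\sup\Psi\cdot(|g'|+|p'|)+\int_{P_t}v_{xx}v_t\Psi'(\Theta)\,dx .
\]
Since $v_{xx}v_t\ge\bar bv_t^2$ and $\Psi'\le0$, integration in time gives \eqref{weighted}.
\end{proof}

The lemma also applies to $-v$. From now on $L>0$ and $M$ are any numbers with
\begin{gather*}
L\ge2\big(\|\Phi''\|_{L_1}+|\Phi'(0)-g(0)|+|\Phi'(\ell)-p(0)|+\|g'\|_{L_1}+\|p'\|_{L_1}\big),\\
M\ge L+\|g\|_{L_\infty}.
\end{gather*}
We put $\Lambda=L/\min\nu_j$ and $G(t)=\int_0^tg$.

\begin{lemma}\label{basic}
Under \eqref{data} there is exactly one weak solution. It is continuous in $\overline D$, the inclusion $u(\cdot,t)\in\beta(v(\cdot,t))$ holds a.e.\ for each $t$, and
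\begin{gather}
\|u(\cdot,t)-u(\cdot,t')\|_{L_1}\le L|t-t'|,\qquad|v_x|\le M,\label{lip}\\
|v(x,t)-v(x,t')|\le C|t-t'|^{1/2},\qquad\|v_t\|_{L_2(D)}\le C,\label{hol}
\end{gather}
with $C=C(\bar b,\ell,T,L,M)$. Suppose that a sequence of data satisfies \eqref{data} with common $L,M$ and converges uniformly to data satisfying \eqref{data}. Then the solutions converge uniformly and weakly in $W_2^{1,1}(D)$.
\end{lemma}

\begin{proof}
For a weak solution, the function
\begin{equation}\label{w}
w(x,t)=G(t)+\int_0^xu(y,t)\,dy
\end{equation}
satisfies $w_x=u$ and $w_t=v_x$. Its values at $t=0$, $x=0$ and $x=\ell$ are determined by the data. For two solutions we therefore get
\[
\frac12\frac d{dt}\int_0^\ell(w-\tilde w)^2dx=-\int_0^\ell(u-\tilde u)(v-\tilde v)\,dx\le0 .
\]
This proves uniqueness, for any prescribed initial enthalpy.

Let $b_n$ be mollifications of $\beta$. Choose smooth $\Phi_n,g_n,p_n$ converging uniformly to $\Phi,g,p$, with $g_n,p_n$ constant near $t=0$ and $\Phi_n'$ equal to these constants near the respective ends. This can be done so that
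\[
\limsup_{n\to\infty}\big(\|\Phi_n''\|_{L_1}+\|g_n'\|_{L_1}+\|p_n'\|_{L_1}\big)\le L/2 .
\]
The problems $b_n(v)_t=v_{xx}$ with these data are uniformly parabolic and compatible to all orders. They have solutions $v_n\in C^\infty(\overline D)$ by \cite[Chapter V]{LSU}.

Lemma~\ref{entropy} for $\pm v_n$ with $\Psi=1$ bounds the $L_1(0,\ell)$ norm of $b_n(v_n)_t=(v_n)_{xx}$ by $L+o(1)$. This gives \eqref{lip} for $v_n$, up to $o(1)$. The function $v_n(\cdot,t)-v_n(\cdot,t')$ is then uniformly Lipschitz with $L_1$ norm $O(|t-t'|)$, which gives the first bound in \eqref{hol}. For the second, take $x_0=0$, $\kappa=\pm\Phi_n(0)$, and $\Psi'=-1$ on the range of $\Theta$.

Along a subsequence $v_n$ converges uniformly, and $b_n(v_n(\cdot,t))$ converges weakly for every $t$. Since $|Z|=0$, we have $b_n(\Phi_n)\to\beta(\Phi)$ a.e. The limit is thus a weak solution with the stated properties. The last assertion follows from the same compactness and from uniqueness.
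\end{proof}

In the rest of this section we fix one transition temperature. After subtracting constants from $v$ and $u$, we assume that it is $0$ and that $\beta(0)=[0,\nu]$. With $w$ as in \eqref{w}, put
\begin{equation}\label{wpm}
w^-=w,\qquad w^+=w-\nu x,\qquad\text{so that}\qquad \nu x=w^--w^+ .
\end{equation}
Both functions are Lipschitz. They are strictly increasing in $x$ where $v>0$ and strictly decreasing in $x$ where $v<0$.

\begin{lemma}\label{local}
Let $0\le y_0<y_1<\ell$ and $0\le t_0<t_1\le T$. Assume that either $v(y_0,\cdot)<0$ on $[t_0,t_1]$, or $y_0=0$ and $g\ge0$ on $[t_0,t_1]$.
\begin{enumerate}[(i)]
\item Suppose that $v(y_1,\cdot)<0$ on $[t_0,t_1]$, and that $v(\cdot,t_0)<0$ on $(y_0,y_1)$ with at most one exceptional point. Then $v<0$ in $(y_0,y_1)\times(t_0,t_1]$.
\item Suppose that $v(y_1,\cdot)>0$ on $[t_0,t_1]$, and that for $t=t_0$ there is $s(t)\in[y_0,y_1)$ with
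\begin{equation}\label{pattern}
v(\cdot,t)<0\ \text{ on }(y_0,s(t)),\qquad v(\cdot,t)>0\ \text{ on }(s(t),y_1).
\end{equation}
Then such a point exists for every $t\in[t_0,t_1]$, and
\begin{equation}\label{speed}
\nu|s(t)-s(t')|\le\|u(\cdot,t)-u(\cdot,t')\|_{L_1(y_0,y_1)} .
\end{equation}
Moreover, both functions $t\mapsto w^\pm(s(t),t)$ are nondecreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: discretization in time.} Let $\tau=(t_1-t_0)/n$, $u_0=u(\cdot,t_0)$ and $v_0=v(\cdot,t_0)$. Define $v_i\in W_\infty^2(0,\ell)$ by
\[
u_i-\tau v_i''=u_{i-1},\quad u_i\in\beta(v_i),\quad v_i'(0)=g(t_0+i\tau),\quad v_i'(\ell)=p(t_0+i\tau).
\]
Each step is the minimization of a strictly convex coercive functional. Multiply by $(v_i-v_{i-1})/\tau$, sum over $i$, and sum the boundary terms by parts. This bounds the linear interpolations of $(v_i)$ in $W_2^{1,1}\cap L_\infty(t_0,t_1;W_2^1)$. By compactness and uniqueness they converge uniformly to $v$. By the equation, the interpolations of $(u_i)$ converge weakly to $u(\cdot,t)$ for each $t$. For large $n$ the $v_i$ inherit the strict signs assumed at $y_0$ and $y_1$.

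If $v_i(x)>v_{i-1}(x)$, then $v_i$ is strictly convex near $x$. So $x$ is not an interior local maximum point of $v_i$, and it is not a local maximum point at the end $x=0$ when $g\ge0$. Likewise, a point where $v_i<v_{i-1}$ is not an interior local minimum point.

In case (i) this gives $v_i\le0$ on $[y_0,y_1]$ by induction. Almost everywhere on $\{v_i=0\}$ we have $v_i''=0$, and hence $u_i=u_{i-1}$. Thus $u_i\le0$ a.e.\ in $(y_0,y_1)$, and in the limit $u\le0$ there.

In case (ii), suppose that $v_{i-1}$ has the sign pattern \eqref{pattern}, with a point $s$, and that $v_i$ has no such pattern. Then there are $y_0<\xi<\eta<y_1$ with $v_i(\xi)\ge0\ge v_i(\eta)$. The minimum of $v_i$ on $[\xi,y_1]$ is nonpositive and is attained at an interior point $\eta'$. By the previous remark $\eta'\le s$. The maximum of $v_i$ on $[y_0,\eta']$ is nonnegative and is attained at some $\xi'<\eta'$; we take $\xi'=\xi$ if this maximum is zero. Then $v_i(\xi')>v_{i-1}(\xi')$, and $\xi'=y_0$ is possible only when $y_0=0$ and $g\ge0$. This is a contradiction, so the pattern persists.

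In the limit we find, for each $t$, a point $s(t)\in[y_0,y_1)$ such that $u(\cdot,t)\le0$ a.e.\ on $(y_0,s(t))$ and $u(\cdot,t)\ge\nu$ a.e.\ on $(s(t),y_1)$. This implies \eqref{speed}.

\emph{Step 2: monotonicity.} Where $s(t)>y_0$ we have $v(s(t),t)=0$. There, for small $\delta>0$,
\[
\frac d{dt}\int_s^{s+\delta}w^+dx=v(s+\delta,t)+\dot s\int_s^{s+\delta}(u-\nu)\,dx\ge-\Lambda\bar BM\delta^2 .
\]
Divide by $\delta$ and let $\delta\to0$. It follows that $w^+(s(t),t)$ is locally nondecreasing on $\{s>y_0\}$. The same computation on $(s-\delta,s)$ applies to $w^-$. On the remaining set $s=y_0=0$, so both Lipschitz functions $w^\pm(s(t),t)$ equal $G$, and their derivatives equal $g\ge0$ a.e.

\emph{Step 3: strict signs.} Suppose that $v(x^*,t^*)=0$, where $t^*>t_0$, $y_0<x^*<y_1$, and $x^*\ne s(t^*)$ in case (ii). Near this point $u$ is an affine function of $v$, so $v$ is a solution of one sign of a heat equation. By the strong maximum principle it vanishes in a backward neighbourhood of the point. Hence $v(\cdot,t^*)$ vanishes on all of $(y_0,y_1)$ in case (i), and on the whole side of $s(t^*)$ containing $x^*$ in case (ii).

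This contradicts the sign at an endpoint, unless we are in case (ii) with $y_0=0$ and $x^*<s(t^*)$. In that case let $(t',t^*]\subset(t_0,t^*]$ be the largest interval on which $s>0$. The same principle gives $v=u=0$ for $0<x<s(t)$, $t'<t\le t^*$. So $w^-$ is constant there, and $s$ is nonincreasing by \eqref{wpm} and Step 2. Thus $s(t')>0$ and $t'=t_0$, which contradicts \eqref{pattern} at $t_0$.
\end{proof}

We also use the versions of Lemma~\ref{local} obtained from the symmetries $v\mapsto-v$ and $x\mapsto\ell-x$. Call the data \emph{simple} if $Z$ is finite and $[0,T]$ is a finite union of intervals on each of which neither $g$ nor $p$ changes sign.

\begin{lemma}\label{global}
For simple data, $[0,T]$ splits into finitely many intervals $[t',t'']$, called stages. Each stage carries finitely many Lipschitz curves $x=s_i(t)\in[0,\ell]$ with the following properties.
\begin{enumerate}[(a)]
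\item The curves are disjoint for $t'\le t<t''$. For $t'<t\le t''$, the zeros of $v(\cdot,t)$ in $(0,\ell)$ are exactly the points $s_i(t)$ that lie in $(0,\ell)$.
\item Each curve has type $+$, with $v<0$ on its left and $v>0$ on its right, or the opposite type $-$. Neighbouring curves have opposite types.
\item Both functions $w^\pm$ are nondecreasing along curves of type $+$ and nonincreasing along curves of type $-$.
\item $\sum_i|\dot s_i|\le\Lambda$ almost everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $v(\cdot,t')$ has finitely many zeros and that $g,p$ keep their signs on $[t',\bar t\,]$. Start a curve at each point where $v(\cdot,t')$ changes sign. Start one at $x=0$ if the sign of $v(\cdot,t')$ near $0$ is that of $g$. Start one at $x=\ell$ if the sign near $\ell$ is opposite to that of $p$. To a flux that vanishes on $[t',\bar t\,]$ we assign the sign for which no curve is started.

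Apply Lemma~\ref{local} in small disjoint rectangles around the zeros and the two ends. It continues these curves for a short time and excludes any other zero. Properties (a)--(c) follow, and (d) follows by summing \eqref{speed}.

If the curves exist on $[t',t^*)$, they have limits at $t^*$. By the strong maximum principle $v(\cdot,t^*)$ has no other zeros in $(0,\ell)$. If the limits are distinct and $t^*<\bar t$, then Lemma~\ref{local} continues the curves beyond $t^*$. So they exist until $\bar t$ or until two of them meet. We end the stage there and start again. When two curves meet, the interval between them disappears from an alternating sequence of signs, so the next stage has fewer curves. Hence $\bar t$ is reached after finitely many stages.
\end{proof}

A \emph{layer} is the interval between two neighbouring curves, or between an end of the rod and the nearest curve. Its \emph{potential} is $w^+$ if $v>0$ in it, and $w^-$ if $v<0$ in it. The potential is monotone in $x$ on the layer. Its oscillation there is the \emph{sensible heat}
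\[
e=\int_{\text{layer}}\dist\big(u,[0,\nu]\big)\,dx .
\]

\begin{corollary}\label{nested}
As long as each end of a layer is either a curve or an end of the rod with zero flux, the range of the potential on the layer can only shrink.
\end{corollary}

Indeed, by Lemma~\ref{global}(c) the smaller of the two end values does not decrease and the larger does not increase. At an end of the rod with zero flux the potential is constant.

We now follow the curves from one stage to the next. Suppose that exactly $n\ge1$ curves arrive, at the end of a stage, at a point with $0<x<\ell$. If $n\ge2$ we call this point a \emph{collision}; there are finitely many collisions. Unless $t=T$, one curve leaves the point if $n$ is odd, and none leaves it if $n$ is even. For odd $n$ we join the leaving curve to the leftmost arriving curve, which has the same type.

The connected pieces in $\{0<x<\ell\}$ of each joined curve are called \emph{fronts}. A front is \emph{initial}, \emph{left} or \emph{right} according as it begins at an interior point of the line $t=0$, on $x=0$, or on $x=\ell$. Two fronts keep their order while both exist. At every collision at least two fronts end. The total variations of all fronts add up to at most $\Lambda T$.

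\section{Proof of Main Results}

In Sections 4.1--4.3, constants depend only on the quantities listed in Theorem~\ref{upper}.

\subsection{Localized $W_2^{1,1}$ estimate}

\begin{theorem}\label{energy}
Under \eqref{data}, for all $x_0,\kappa\in\mathbb R$ and $r>0$,
\[
\iint_{\{(x,t)\in D:\ |x-x_0|<r,\ |v-\kappa|<r\}}v_t^2\,dx\,dt\le\frac{3(M+2)L}{\bar b}\,r .
\]
\end{theorem}

\begin{proof}
Let $v_n$ be the smooth solutions from the proof of Lemma~\ref{basic}. For large $n$ the corresponding function $\Theta$ satisfies $|\Theta|\le(M+2)r$ on the domain of integration. Choose a nonincreasing $\Psi$ with $0\le\Psi\le3(M+2)r$ and with $\Psi'(\theta)=-1$ for $|\theta|\le(M+2)r$. Apply \eqref{weighted} to $(v_n,\kappa)$ and to $(-v_n,-\kappa)$, add the results, and use the weak convergence of $(v_n)_t$.
\end{proof}

The domain of integration in this estimate extends over the whole time interval. It is therefore enough to know where collisions occur. Their number and their times play no role.

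\subsection{Covering estimate for the collisions}

Let $N(r)$ be the number of intervals $[ir,(i+1)r)$, $i\in\mathbb Z$, that meet $Z$. For $r\le\ell$ and $K\ge1$,
\begin{equation}\label{doubling}
rN(r)\le2\mu(r),\qquad\mu(Kr)\le(2K+1)rN(r).
\end{equation}

\begin{theorem}\label{cover}
For simple data satisfying \eqref{data} and for $0<r\le\ell$, the $x$-coordinates of the collisions can be covered by $C\big(N(r)+r^{-1/(k+2)}\big)$ intervals of length $r$.
\end{theorem}

\begin{proof}
We treat each transition temperature separately and normalize it as in Section~3.

\emph{Step 1: collisions at which an initial front ends.} Let $s<\tilde s$ be initial fronts with $\tilde s(0)-s(0)\le r$. Suppose that both exist at a time $t$ inside a stage. Let $\hat s$ be the right neighbour of $s$ at that time. Since order is preserved, $\hat s$ is an initial front and $s(0)<\hat s(0)\le\tilde s(0)$. If $s$ has type $+$, then
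\[
w^\pm(s(0),0)\le w^\pm(s(t),t)\le w^\pm(\hat s(t),t)\le w^\pm(\hat s(0),0)\le w^\pm(s(0),0)+Cr .
\]
By \eqref{wpm}, $|s(t)-s(0)|\le Cr$. Type $-$ is symmetric, and the same bound for $\tilde s$ follows by using its left neighbour.

Thus, of the initial fronts that begin in one interval $[ir,(i+1)r)$, all but at most one end within distance $Cr$ of that interval. The endpoints of all initial fronts are therefore covered by $CN(r)$ intervals of length $r$.

\emph{Step 2: collisions at which a left and a right front end.} The variations of these two fronts add up to at least $\ell$. So there are at most $\Lambda T/\ell$ such collisions.

\emph{Step 3: collisions at which two left fronts end.} We claim that, for $0<h<\ell$, the number $n$ of such collisions in $\{x>h\}$ satisfies
\begin{equation}\label{deep}
n\le Ch^{-1/(k+1)} .
\end{equation}
Only finitely many left fronts enter $\{x>h\}$. Denote them by $s_1,\dots,s_I$, in the order of their starting times $\alpha_1<\dots<\alpha_I$, and put $\alpha_{I+1}=T$. Let $\epsilon_i=\pm1$ be the type of $s_i$, and let $\theta_i=\inf\{t:s_i(t)>h\}$. A younger left front lies to the left of an older one, so $\theta_1<\dots<\theta_I$.

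Suppose that $s_i$ and $s_{i'}$, $i<i'$, end at a collision in $\{x>h\}$. Then $s_i$ exists beyond the time $\theta_{i+1}$. Take a slightly later time, inside a stage, at which $h<s_{i+1}<s_i$. A front between these two would be a left front that enters $\{x>h\}$ and starts in $(\alpha_i,\alpha_{i+1})$. There is no such front. So $s_i$ and $s_{i+1}$ are neighbours and $\epsilon_{i+1}=-\epsilon_i$. Different collisions give different indices $i$. Hence the sequence $(\epsilon_i)$ changes sign at least $n$ times.

Next we show that each of these fronts requires its own pulse of the control:
\begin{equation}\label{pulse}
\max_{\alpha_i\le t\le\alpha_{i+1}}\epsilon_i\big(G(t)-G(\alpha_i)\big)\ge\nu h .
\end{equation}
By symmetry we may take $\epsilon_i=1$. Let $G^*$ be the maximum of $G$ on $[\alpha_i,\alpha_{i+1}]$. For $\alpha_i\le t\le\theta_i$ put $l(t)=0$ if $t\le\alpha_{i+1}$, and $l(t)=s_{i+1}(t)$ otherwise. The function
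\[
A(t)=\max\Big\{G^*,\ \max_{l(t)\le x\le s_i(t)}w^-(x,t)\Big\}
\]
is continuous, and $A(\alpha_i)=G^*$. The function $w^-$ increases in $x$ where $v>0$ and decreases where $v<0$. So inside a stage the inner maximum is attained on a curve of type $-$, or else at $x=0$ with $t\le\alpha_{i+1}$, where $w^-=G\le G^*$.

Cut the stages at $\alpha_i$ and $\alpha_{i+1}$. On each resulting interval, $A$ is the maximum of $G^*$ and finitely many nonincreasing functions. Therefore $A(\theta_i)=G^*$. By \eqref{wpm} and Lemma~\ref{global}(c),
\[
G^*\ge w^-(h,\theta_i)=w^+(s_i(\theta_i),\theta_i)+\nu h\ge G(\alpha_i)+\nu h ,
\]
which is \eqref{pulse}.

We have found at least $n$ nonoverlapping time intervals over which the integrals of $g$ alternate in sign and have modulus at least $\nu h$. Group them into blocks of $k+1$ consecutive intervals. In the convex hull $\Delta$ of a block, $g$ has at least $k$ zeros. By Rolle's theorem each of $g,\dots,g^{(k-1)}$ vanishes somewhere in $\Delta$. Hence
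\[
\nu h\le\int_\Delta|g|\,dt\le|\Delta|^k\int_\Delta|g^{(k)}|\,dt .
\]
Take the root of order $k+1$, sum over the blocks, and use H\"older's inequality:
\[
\Big\lfloor\frac n{k+1}\Big\rfloor(\nu h)^{\frac1{k+1}}\le T^{\frac k{k+1}}\|g^{(k)}\|_{L_1}^{\frac1{k+1}} .
\]
This proves \eqref{deep}.

Now take $h=r^{(k+1)/(k+2)}$. The interval $[0,h]$ is covered by $1+h/r$ intervals of length $r$, and $h/r=h^{-1/(k+1)}=r^{-1/(k+2)}$. So the collisions of this step are covered by $Cr^{-1/(k+2)}$ intervals. Collisions at which two right fronts end are treated in the same way, with $p$ in place of $g$.
\end{proof}

\subsection{Pointwise estimate and proof of Theorem~\ref{upper}}

Suppose first that $\Phi,g,p$ are polynomials and that $\Phi$ is not constant. Such data are simple. Let $E\subset\overline D$ be the closed set consisting of
\begin{itemize}
\item the collisions, for all transition temperatures;
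\item the points of the sides $t=0$, $x=0$, $x=\ell$ at which $v\in\{v^1,\dots,v^m\}$;
\item the corners $(0,0)$ and $(\ell,0)$.
\end{itemize}
Let $E_r$ be the set of $(x,t)\in D$ such that $|x-x'|\le r$ and $|t-t'|\le r^2$ for some $(x',t')\in E$.

\begin{lemma}\label{pointwise}
For such data and $0<r\le\ell/2$,
\[
|v_t|\le H(x)+\frac{C_1}r\quad\text{a.e.\ in }D\setminus E_r,\qquad\text{where}\quad H(x)=C_0\Big(\log\frac{\ell^2}{x(\ell-x)}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Fix a phase $i$, and let $\chi$ be the indicator function of $\{v^{i-1}<v<v^i\}$. Put
\[
K=1+M\Lambda+\|\Phi''\|_{L_\infty}/\bar b,\qquad\zeta=(|v_t|-K)_+\,\chi .
\]
We first show that $c_i\zeta_t\le\zeta_{xx}$ in $D\setminus E$, in the sense of distributions. This is clear away from the fronts. Near a point of a front that is not in $E$, the transition set is a single graph $x=s(t)$ with $|\dot s|\le\Lambda$.

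Let $z^\tau=(v(x,t+\tau)-v(x,t))/\tau$. Suppose that $x=s(t')$ for some $t'\in[t,t+\tau]$. Since $v$ is constant on the graph,
\[
\tau|z^\tau(x,t)|\le M|x-s(t+\tau)|+M|x-s(t)|\le M\Lambda\tau .
\]
So the function $(|z^\tau|-K)_+\chi$ is continuous, and where it is positive both $(x,t)$ and $(x,t+\tau)$ lie in phase $i$. It is thus nonnegative and solves the heat equation of phase $i$ where it is positive. Such a function is a subsolution. It converges to $\zeta$ in $L_{2,\mathrm{loc}}$ as $\tau\to0$, which proves the claim.

Near a point of the three sides that is not in $E$, the temperature lies in a single phase and is smooth up to the boundary. There $\zeta=0$ for small $t$, while $v_{xt}=g'$ on $x=0$ and $v_{xt}=p'$ on $x=\ell$. Extend $\zeta$ by zero to $t<0$, and evenly across $x=0$ and $x=\ell$. Away from $E$ and its reflections we get
\[
c_i\zeta_t-\zeta_{xx}\le2|g'(t)|\,\delta(x)+2|p'(t)|\,\delta(x-\ell),
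\]
where $\delta$ is the Dirac measure and the right side is taken to be zero for $t<0$.

Let $H_i\ge0$ be the heat potential of the right side. By the Cauchy--Schwarz inequality, for $0<x<\ell$ the part of $H_i$ due to $g$ is at most
\[
C\|g'\|_{L_2}\Big(\int_0^Ts^{-1}e^{-c_ix^2/(2s)}\,ds\Big)^{1/2}\le C\Big(\log\frac{2\ell}x\Big)^{1/2}.
\]
The part due to $p$ is similar. So $H_i\le H$ in $D$ for a suitable $C_0$.

The function $(\zeta-H_i)_+$ is a nonnegative subsolution away from $E$ and its reflections. For a.e.\ $(x,t)\in D\setminus E_r$, the mean value inequality for subsolutions gives
\[
(\zeta-H_i)_+(x,t)\le\frac C{r^3}\int_{t-r^2}^t\int_{x-r}^{x+r}\zeta\le\frac Cr .
\]
In the last step we used $\|v_t(\cdot,t)\|_{L_1}\le L/\bar b$, which follows from \eqref{lip}. Since the fronts have measure zero and $K\le C/r$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
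We keep the polynomial data for the moment. The $x$-coordinate of a point of $E$ is that of a collision or belongs to $Z\cup\{0,\ell\}$. On $E$ the temperature takes at most $m+2$ values. By \eqref{lip}, \eqref{hol} and Theorem~\ref{cover}, the set $E_r$ is covered by $C(N(r)+r^{-1/(k+2)})$ sets of the form
\[
\{|x-x_0|<Cr,\ |v-\kappa|<Cr\}.
\]
Lemma~\ref{pointwise}, Theorem~\ref{energy} and \eqref{doubling} now give, for $0<r\le\ell/2$,
\begin{equation}\label{convex}
\iint_D\Big(|v_t|-H-\frac{C_1}r\Big)_+^2dx\,dt\le\iint_{E_r}v_t^2\,dx\,dt\le C\Big(\mu(r)+r^{\frac{k+1}{k+2}}\Big).
\end{equation}

For general data, choose polynomials that converge uniformly to $\Phi,g,p$ with bounded norms in \eqref{data}, the first of them nonconstant. For fixed $r$ their initial transition sets eventually lie within distance $r$ of $Z$. The right side of \eqref{convex} for these data is then at most $C(\mu(2r)+r^{(k+1)/(k+2)})$. The left side is a convex continuous functional of $v_t\in L_2(D)$, so it is weakly lower semicontinuous. By Lemma~\ref{basic} and \eqref{doubling}, the inequality between the outer terms of \eqref{convex} holds for all data satisfying \eqref{data}.

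For $\lambda\ge8C_1/\ell$ take $r=4C_1/\lambda$. On the set $\{|v_t|>\lambda\}$,
\[
\tfrac12|v_t|\le\big(|v_t|-H-\lambda/4\big)_++H\mathbf 1_{\{H>\lambda/4\}} .
\]
Since $H\in L_3(0,\ell)$, the square of the last term has integral $O(1/\lambda)$. Together with \eqref{convex} and \eqref{doubling} this gives \eqref{tail} for large $\lambda$. For the remaining $\lambda\ge1$ it follows from \eqref{hol}. The last assertion of the theorem follows from Chebyshev's inequality.
\end{proof}

\subsection{Lower estimate for the melting of thin layers}

From now on we work with the highest transition temperature, normalized by $v^m=0$ and $\beta(0)=[0,\nu]$. Thus $c_{m+1}v_t=v_{xx}$ wherever $v>0$; in this subsection we call this the heat equation. Let $(a_j)_{j\ge1}$ be a summable positive sequence with
\begin{equation}\label{seq}
a_j/2\le a_{j+1}\le a_j,\qquad\text{and put}\qquad X_j=\sum_{i\ge j}a_i .
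\end{equation}

\begin{definition}
A solution is \emph{$J$-layered at time $t_0$} if $v(\cdot,t_0)$ has exactly $J$ zeros $x_1>\dots>x_J$ in $(0,\ell)$ and the following holds, with $x_0=\ell$ and $x_{J+1}=0$. For $0\le j\le J$ the sign of $v(\cdot,t_0)$ on the $j$th layer $(x_{j+1},x_j)$ is $(-1)^j$. The zeros and the sensible heats $e_j$ of the layers satisfy
\[
|x_j-X_j|\le\frac{a_j}{100},\qquad e_j\le\frac{\nu a_j}{100},\qquad1\le j\le J .
\]
\end{definition}

\begin{theorem}\label{melt}
Fix $t_0\in[0,T)$, a flux $p$ that is positive on $(t_0,T]$, and numbers $L,M$. There is $\delta>0$, depending only on these and on $\beta,\ell,T$, with the following property. Let $(a_j)$ satisfy \eqref{seq} and $X_1\le\delta$. For each $J$ let $v_J$ be a solution with simple data, with constants $L,M$, with right flux $p$, and with zero left flux on $[t_0,T]$. Assume that $v_J$ is $J$-layered at time $t_0$ and that $v_J$ converges uniformly to a weak solution $v$. Then for each $q\ge1$ there is $c>0$ such that
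\[
\int_{t_0}^T\int_0^\ell|v_t|^q\,dx\,dt\ge c\sum_{j\ge1}a_j^{3-q}.
\]
\end{theorem}

\begin{proof}
In Steps 1--4 we fix $J$ and write $v$ for $v_J$. No constant depends on $J$ or $j$. We assume that $\delta\le\min\{\ell/8,\,2/\Lambda\}$. Let $s_j$ be the front through $(x_j,t_0)$, and let $\sigma(t)$ be the position of the rightmost front. The construction in Lemma~\ref{global} starts no new curve after $t_0$, because $g=0$, $p\ge0$, and $v>0$ near $x=\ell$.

\emph{Step 1: the order of the collisions.} Put $t_{-1}=t_0$. Let $j\le J-2$ be odd. Assume that the fronts remaining after the time $t_{j-2}$ are $s_j,\dots,s_J$, and that none of them has yet met another front or an end of the rod. Until one of them does, Corollary~\ref{nested} applies to the layers $j,\dots,J$, starting from the time $t_0$.

By \eqref{wpm}, $\nu|s_i-x_i|\le e_{i-1}+e_i$ for $i>j$. The front $s_j$ has type $+$, so $w^+$ does not decrease along it, and $\nu(s_j-x_j)\le e_j$. Hence
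\begin{equation}\label{still}
|s_i(t)-X_i|\le\frac{a_i}{25}\quad(i>j),\qquad\sigma(t)=s_j(t)\le X_j+\frac{a_j}{25}\le2\delta .
\end{equation}
The only possible next event is therefore a collision of $s_j$ with $s_{j+1}$. If it occurs before $T$, denote it by $(\xi_j,t_j)$; the induction then continues with $j+2$.

We have $s_j(t_{j-2})\ge X_j-a_j/25$. So, for the collisions that occur, \eqref{seq} and \eqref{still} give
\begin{equation}\label{times}
|\xi_j-X_{j+1}|\le\frac{a_{j+1}}{25},\qquad\Lambda(t_j-t_{j-2})\ge\frac{a_j}2,\qquad\frac{a_j}2\le\xi_j-\xi_{j+2}\le4a_{j+2}.
\end{equation}
In particular $\xi_j-\xi_{j+2}\le8\Lambda(t_{j+2}-t_j)$. Also $\sigma(t)\le\xi_i+\Lambda(t_i-t)$ for $t_{i-2}<t<t_i$. Combining these inequalities, we get
\begin{equation}\label{wedge}
\sigma(t)\le\xi_j+8\Lambda(t_j-t),\qquad t_0\le t\le t_j .
\end{equation}

\emph{Step 2: a barrier.} Let $0<\eta\le\ell/(32\Lambda)$, $0\le\xi\le\ell/4$ and $t_0+2\eta\le t^*\le T$. Suppose that
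\[
\sigma(t)\le\min\{\ell/4,\ \xi+8\Lambda(t^*-t)\}\qquad\text{for }t_0\le t<t^* .
\]
We claim that
\begin{equation}\label{hopf}
v(x,t^*)\ge\gamma\,(x-\xi),\qquad\xi\le x\le\xi+\ell/2,
\end{equation}
where $\gamma>0$ depends only on $\eta,\Lambda,p,t_0,\beta,\ell,T$.

Let $V$ solve the heat equation in $(\ell/4,\ell)\times(t_0,T)$, with $V=0$ at $t=t_0$ and at $x=\ell/4$, and with $V_x=p$ at $x=\ell$. Then $v\ge V$ for $t\le t^*$, and $V\ge\gamma_1>0$ on $[\ell/2,3\ell/4]\times[t_0+\eta,T]$.

Let $U$ solve the heat equation in the trapezoid $\{|t|<\eta,\ -8\Lambda t<x<\ell/2\}$, with $U=0$ on the bottom and the left side, and $U=1+t/\eta$ on the right side. By the strong maximum principle and Hopf's lemma, $U(x,0)\ge\gamma_2x$ for some $\gamma_2>0$. The maximum principle gives $v(\xi+x,t^*+t)\ge\gamma_1U(x,t)$ for $t\le0$. This proves \eqref{hopf}.

\emph{Step 3: the collisions occur.} Suppose that for some odd $j\le J-2$ the collision of Step 1 does not occur before $T$. Then $\sigma(t)$ exists and is at most $2\delta$ on all of $[t_0,T]$. Let $\delta$ be so small that $y=\sqrt\delta$ lies in $(2\delta,\ell/2)$. Since $w_t=v_x$ and $g=0$,
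\[
\int_0^y(y-x)\big(u(x,T)-u(x,t_0)\big)\,dx=\int_{t_0}^T\big(v(y,t)-v(0,t)\big)\,dt .
\]
We have $|v(x,t)|\le M|x-\sigma(t)|$. So $|u|\le C$ on $(0,2\delta)$ and $0\le u-\nu\le Cy$ on $(2\delta,y)$. The left side is thus at most $C\delta^{3/2}$.

Apply \eqref{hopf} with $\xi=2\delta$ and $\eta=\min\{(T-t_0)/4,\ \ell/(32\Lambda)\}$. It shows that the right side is at least
\[
\tfrac12\gamma(T-t_0)(\sqrt\delta-2\delta)-2MT\delta .
\]
Here $C$ and $\gamma$ do not depend on $\delta$. For small $\delta$ this is a contradiction, and we fix such a $\delta$.

\emph{Step 4: the temperature after a collision.} Let $j\le J-4$ be odd. By \eqref{times}, $t_j\ge t_0+a_1/(2\Lambda)$. In view of \eqref{wedge} we may apply \eqref{hopf} with $\xi=\xi_j$, $t^*=t_j$ and $\eta=a_1/(4\Lambda)$. This gives $v(x,t_j)\ge\gamma(x-\xi_j)$ for $0\le x-\xi_j\le\ell/2$, with $\gamma$ independent of $j$ and $J$.

Put $\rho_j=a_j/4$. By \eqref{times}, $t_{j+2}-t_j\ge a_j/(8\Lambda)\ge\rho_j^2$. By \eqref{still}, $\sigma<\xi_j-\rho_j$ on $(t_j,t_{j+2}]$. So $v$ is a positive solution of the heat equation in
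\[
\{|x-\xi_j|<\rho_j,\ t_j<t\le t_j+\rho_j^2\}.
\]
Compare it with the solution that has zero lateral values and initial values $\gamma(x-\xi_j)_+$. By parabolic scaling, and since $v(\xi_j,t_j)=0$,
\begin{equation}\label{jump}
v(\xi_j,t_j+\rho_j^2)-v(\xi_j,t_j)\ge\gamma'a_j,
\end{equation}
with $\gamma'>0$ independent of $j$ and $J$.

\emph{Step 5: passage to the limit.} Fix an odd $j$. Let $J\to\infty$ along a subsequence on which $(\xi_j,t_j)$ converges, choosing the subsequence diagonally so that it serves all $j$. Then \eqref{jump} holds for the limit function $v$, and the limit points satisfy \eqref{times}.

Let $I_j$ be the interval with centre $\xi_j$ and radius $a_j\min\{\gamma'/(4M),1/8\}$. These intervals lie in $(0,\ell)$, and they are disjoint by \eqref{times}. For $x\in I_j$ the increment of $v(x,\cdot)$ over $[t_j,t_j+\rho_j^2]$ is at least $\gamma'a_j/2$. By H\"older's inequality,
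\[
\int_{I_j}\int_{t_0}^T|v_t|^q\,dt\,dx\ge|I_j|\,(\gamma'a_j/2)^q\rho_j^{-2(q-1)}\ge c\,a_j^{3-q}.
\]
We sum over odd $j$ and use \eqref{seq} to include the even terms.
\end{proof}

\subsection{Construction of the Control and of the Initial Temperature}

\begin{proof}[Proof of Theorem~\ref{flux}]
We may assume that $\ep\le1$. Put $t_0=T/2$, $L=2(T+\|p'\|_{L_1})$ and $M=L+1$. These constants serve for every constant $\Phi>0$ and every $g$ with $g(0)=0$ and $\|g\|_{C^1}\le1$. Let $\delta$ be given by Theorem~\ref{melt}.

For a large integer $j_0$ write $n=j+j_0$, and set
\[
a_j=(n\log n)^{-(k+2)},\qquad\tau_j=n^{-1}(\log n)^{-1-\frac1{2k+2}},\qquad T_j=\tau_1+\dots+\tau_j,
\]
with $T_0=0$. Then $X_j\le Cna_j$. For large $j_0$, condition \eqref{seq} holds, $\sum\tau_j\le T/2$, and
\begin{equation}\label{small}
X_1\le\delta,\qquad MX_1<v^m-v^{m-1},\qquad\bar BMX_j^2\le\ep_j:=\frac{\nu a_j}{300}\quad(j\ge1).
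\end{equation}

Take $\varphi\in C_0^\infty(0,1)$ with $\varphi\ge0$ and $\int\varphi=1$, and define
\[
g(t)=\sum_{j\ge1}(-1)^{j+1}\frac{\nu X_j}{\tau_j}\,\varphi\Big(\frac{t-T_{j-1}}{\tau_j}\Big).
\]
The terms have disjoint supports. The $C^k$ norm of the $j$th term is at most $CX_j\tau_j^{-k-1}\le C(\log n)^{-1/2}$. So the series converges in $C^k[0,T]$, and $\|g\|_{C^k}\le\ep$ for large $j_0$. Let $\Phi$ be a positive constant with $c_{m+1}\ell\Phi\le\ep_0:=\ep_1$.

Let $g_J$ be the $J$th partial sum and $v_J$ the corresponding solution. Its data are simple, and $v_J\to v$ uniformly by Lemma~\ref{basic}. Since $\sum a_j^{1/(k+2)}=\infty$, the theorem will follow from Theorem~\ref{melt} once we show that $v_J$ is $J$-layered at time $T/2$.

Fix $J$ and put $G_j=G(T_j)$, so that $G_j-G_{j-1}=(-1)^{j+1}\nu X_j$. Let $P_j$ stand for $w^+$ if $j$ is even and for $w^-$ if $j$ is odd. We show that for $1\le j\le J$ exactly one curve $s_j$ starts at time $T_{j-1}$, from $x=0$, and that no curves meet up to time $T/2$. With $s_0=\ell$, the $j$th layer lies between $s_{j+1}$ (or $0$) and $s_j$. We prove at the same time that, for $t\le T/2$,
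\begin{align}
0\le(-1)^j(P_j-G_j)&\le\ep_j&&\text{on the $j$th layer for }t\ge T_j\quad(0\le j\le J),\label{range}\\
s_j(t)&\le X_j&&\text{for }t\ge T_{j-1}\quad(1\le j\le J),\label{above}\\
s_j(t)&\ge X_j-a_j/100&&\text{for }t\ge T_j\quad(1\le j\le J).\label{below}
\end{align}

We go through the pulses in order, arguing up to the first time at which two curves meet or a curve reaches $x=\ell$. For $j=0$, \eqref{range} holds at $t=0$ by the choice of $\Phi$. It persists by Corollary~\ref{nested}, since $p=0$.

Let $j\ge1$. At time $T_{j-1}$ the layer next to $x=0$ has the sign $(-1)^{j-1}$, which is the sign of the $j$th pulse. So the construction in Lemma~\ref{global} starts a curve $s_j$ at $x=0$. On this curve \eqref{wpm} can be written as
\begin{equation}\label{position}
\nu s_j=\nu X_j-(-1)^{j-1}(P_{j-1}-G_{j-1})-(-1)^j(P_j-G_j).
\end{equation}
For $T_{j-1}\le t\le T_j$ and $0\le x\le s_j(t)$,
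\[
(-1)^j(P_j-G_j)=|G(t)-G_j|+\int_0^x\dist\big(u,[0,\nu]\big)\,dy\ge0 .
\]
Together with \eqref{position} and with \eqref{range} for $j-1$, this gives \eqref{above} on $[T_{j-1},T_j]$.

In particular $|v_J|\le MX_j$ on $(0,s_j(T_j))$ at time $T_j$. By \eqref{small}, the last integral is then at most $\bar BMX_j^2\le\ep_j$. This is \eqref{range} at $t=T_j$. Since $\ep_{j-1}+\ep_j\le\nu a_j/100$, identity \eqref{position} gives \eqref{below} at $t=T_j$. So $s_j(T_j)>0$.

After $T_j$ the left end of the $j$th layer is the curve $s_{j+1}$, or the end $x=0$ with zero flux if $j=J$. Hence \eqref{range} persists by Corollary~\ref{nested}. Then \eqref{above} and \eqref{below} persist by \eqref{position}.

Finally, $s_{j+1}\le X_j-a_j$, while $s_j\ge X_j-a_j/100$ and $s_1\le\delta$. So no curves meet and none reaches $x=\ell$ up to time $T/2$. By \eqref{range}--\eqref{below}, $v_J$ is $J$-layered at that time.
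\end{proof}

\begin{proof}[Proof of Theorem~\ref{initial}]
Put $t_0=0$. Choose $L,M$ that serve for $g=0$, the given $p$, and all $\Phi$ with $\|\Phi\|_{C^2}\le1$. Let $\delta$ be given by Theorem~\ref{melt}. With $n=j+j_0$, take
\[
a_j=n^{-1/d}\quad\text{in case (a)},\qquad a_j=n^{-1}(\log n)^{-2}\quad\text{in case (b)}.
\]
For large $j_0$, condition \eqref{seq} holds and $X_1\le\delta$.

Choose nonnegative functions $\phi_j,\psi_j\in C^\infty[0,\ell]$ as follows. The function $\phi_0$ is positive exactly on $(X_1,\ell]$. For $j\ge1$, $\phi_j$ is positive exactly on $(X_{j+1},X_j)$, and $\psi_j$ is positive exactly on $(0,X_j)$. Scale them so that the $C^{j+2}$ norms of $\phi_j$ and $\psi_j$ are at most $2^{-j-1}\ep$, where
\[
0<\ep<\min\{1,\ \nu/(100\bar B),\ v^m-v^{m-1}\}.
\]
Set
\[
\Phi=\sum_{j\ge0}(-1)^j\phi_j,\qquad\Phi_J=\sum_{j<J}(-1)^j\phi_j+(-1)^J\psi_J .
\]
Then $\Phi\in C^\infty[0,\ell]$ and $Z=\{0,X_1,X_2,\dots\}$. The solution $v_J$ with initial temperature $\Phi_J$ has simple data and is $J$-layered at time $0$. By Lemma~\ref{basic}, $v_J\to v$ uniformly.

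Theorem~\ref{melt} now gives $v_t\notin L_q(D)$ whenever $\sum a_j^{3-q}=\infty$. This is so for $q=3-d$ in case (a), and for every $q>2$ in case (b). Finally, $\mu(r)\le X_i+2ir$ for every $i\ge1$. In case (a) the choice $i=\lceil r^{-d}\rceil$ gives $\mu(r)=O(r^{1-d})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{control}]
Take $p$, $\Phi$ and $g_*=g$ from Theorem~\ref{flux} with $k=1$, and with $\ep$ so small that $g_*\in\mathscr G_R$. Put $\omega=v(\cdot,T;g_*)$. Then $\mathscr J(g_*)=0$, so $g_*$ is optimal and (b) holds. Since $Z$ is empty, Theorem~\ref{upper} bounds $v_t$ in $L_{8/3,\infty}(D)$ uniformly over $\mathscr G_R$. Together with \eqref{lip} and \eqref{hol}, this gives (a).
\end{proof}

\end{document}
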